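# Secant Fuzzy Rescaling Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Triangular Fuzzy Rescaling Distance ($d_{TR}$) of Soria, Valls and Hernández is a bounded, scale-invariant and origin-invariant metric. It requires triangular data that lie in ranges fixed beforehand. This paper removes both requirements without changing any value of $d_{TR}$. The Secant Fuzzy Rescaling Distance ($d_{SR}$) is a complete, bounded and invariant metric on tuples of fuzzy numbers of arbitrary shape, Gaussian ones included, and each attribute may or may not have a range. Its two ingredients are within a factor 2 of the $\alpha$-cut $L^1$ metric and of pairwise min–max rescaling, respectively, and both factors are optimal. For the aggregation exponent $\lambda=1$, $d_{SR}$ embeds in $L^1$ isometrically inside the ranges and with distortion at most 3 everywhere. For $\lambda>1$ and at least two attributes, no non-constant continuous function of $d_{TR}$ is a positive definite kernel, so no extension has such an isometric embedding.

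**Keywords:** Fuzzy Numbers, Fuzzy Distance, Linear Rescaling, Metric Extension, Positive Definite Kernels.

## 1 Introduction

Decision problems often combine attributes that are imprecise and measured in unrelated units. One attribute may be an expert's triangular estimate, and another a bell-shaped measurement without natural bounds. A distance for such data should accept every shape and should not depend on the units.

Soria, Valls and Hernández [1] built Linear Rescaling into a distance $d_{TR}$ between tuples of Triangular Fuzzy Numbers (TFNs) with prescribed ranges. They proved that it is a bounded, scale-invariant and origin-invariant metric, and left other shapes for future work. The classical metrics that integrate over $\alpha$-cuts [2–4] accept all shapes, but they depend on the units. Moreover, no weighting of the levels in their $L^1$ version gives a metric that extends $d_{TR}$ (Remark 1). Among distances that need no range, the Marczewski–Steinhaus distance [5] takes one value on all pairs with disjoint supports. The generalized intersection over union (GIoU) [6, 7] avoids this, but is defined for crisp shapes.

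This paper introduces the Secant Fuzzy Rescaling Distance ($d_{SR}$). The main step is to apply the formula of [1] to secant lines of the endpoint functions of the $\alpha$-cuts, and to average with a suitable weight. This weight simultaneously gives exact agreement with $d_{TR}$, the same upper bound, an isometric embedding in $L^1$, and the least possible distortion of the $\alpha$-cut metric. Attributes without a range are handled by a ratio of Steinhaus type [8], which gives the best metric approximation to pairwise min–max rescaling. We also determine exactly when these distances generate positive definite kernels.

Section 2 fixes the notation. Section 3 defines $d_{SR}$ and proves the main theorem. Section 4 works through a numerical example, Section 5 returns to the case study of [1], and Section 6 concludes.

## 2 Preliminaries

### 2.1 Fuzzy Numbers

**Definition 1 (Fuzzy Number).** A fuzzy number $f$ is a membership function $\mu_f:\mathbb R\to[0,1]$ whose cuts
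$$\{x:\mu_f(x)\ge\alpha\}=[f^-(\alpha),f^+(\alpha)],\qquad 0<\alpha\le1,$$
are non-empty compact intervals, with $f^-,f^+\in L^1(0,1)$. The set of fuzzy numbers is denoted by $\mathcal F$.

The class $\mathcal F$ contains all fuzzy numbers in the sense of [1], as well as Gaussian ones. The functions $f^-\le f^+$ are left-continuous, $f^-$ is non-decreasing and $f^+$ is non-increasing. Conversely, each such integrable pair defines one fuzzy number. We write
$$\rho(f,g)=\frac12\int_0^1\big(|f^--g^-|+|f^+-g^+|\big)\,d\alpha,\qquad w(f)=\int_0^1(f^+-f^-)\,d\alpha .$$
The width $w(f)$ vanishes exactly for crisp numbers, and
$$|w(f)-w(g)|\le2\rho(f,g).\tag{1}$$

By left-continuity, $\rho$ is a metric. It is complete: the $L^1$ limits of the endpoint functions of a Cauchy sequence have ordered, monotone, left-continuous representatives, and their ordering makes the limits at $\alpha=1$ finite.

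**Definition 2 (Triangular Fuzzy Number).** The TFN $(f^{(1)},f^{(2)},f^{(3)})$, with $f^{(1)}\le f^{(2)}\le f^{(3)}$, has $f^-(\alpha)=(1-\alpha)f^{(1)}+\alpha f^{(2)}$ and $f^+(\alpha)=(1-\alpha)f^{(3)}+\alpha f^{(2)}$. For two TFNs we put
$$T(f,g)=\tfrac14\big(|f^{(1)}-g^{(1)}|+2|f^{(2)}-g^{(2)}|+|f^{(3)}-g^{(3)}|\big).$$

### 2.2 Distance Functions and Kernels

**Definition 3 (Embeddings and Kernels).** A metric $d$ is an *$L^1$-metric* if its space embeds isometrically in $L^1(\nu)$ for some measure $\nu$. It has *negative type* if $\sum_{j,k}c_jc_kd(x_j,x_k)\le0$ whenever $\sum_jc_j=0$. A symmetric kernel $\kappa$ is *positive definite* if $\sum_{j,k}c_jc_k\kappa(x_j,x_k)\ge0$ for all real $c_j$.

We use three standard facts.

- **(F1)** An $L^1$-metric has negative type, and then $e^{-td}$ is positive definite for all $t>0$ [8, 9].
- **(F2)** A metric on a finite set is an $L^1$-metric if and only if it is a non-negative combination of the cuts $|1_A(x)-1_A(y)|$. An arbitrary metric is an $L^1$-metric if all its finite restrictions are [8, 10].
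- **(F3)** A positive definite kernel has the form $\langle\Phi(x),\Phi(y)\rangle$ for a map $\Phi$ into a Hilbert space.

### 2.3 Linear Rescaling

**Definition 4 (Linear Rescaling).** For $a<b$ and $M>0$, Linear Rescaling is the map $LRE(x)=M(x-a)/(b-a)$. Like every invertible affine map, it acts on a fuzzy number through its cuts.

Throughout, $\lambda\ge1$ and $M>0$ are real, and the weights $\omega_1,\dots,\omega_n$ are positive with sum 1. An attribute of weight zero can simply be deleted. Given ranges $[a_i,b_i]$ with $a_i<b_i$, let $\mathcal B\subset\mathcal F^n$ consist of the tuples whose $i$-th entry is supported in $[a_i,b_i]$. Let $\mathcal T\subset\mathcal B$ consist of the tuples of TFNs. The distance of [1] is defined on $\mathcal T$ by
$$d_{TR}(\mathbf f,\mathbf g)=M\left(\sum_{i=1}^n\omega_i\left(\frac{T(f_i,g_i)}{b_i-a_i}\right)^\lambda\right)^{1/\lambda}.$$

## 3 Secant Fuzzy Rescaling Distance

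### 3.1 Definition and Properties

**Definition 5 (Secant Norm).** For $h\in L^1(0,1)$ and $0<\alpha<\frac12<\beta<1$, put
$$P_h=\beta h(\alpha)-\alpha h(\beta),\qquad Q_h=(1-\alpha)h(\beta)-(1-\beta)h(\alpha).$$
Define
$$\|h\|_S=4\int_0^{1/2}\!\!\int_{1/2}^1\big(|P_h|+|Q_h|\big)\,d\beta\,d\alpha,\qquad N(f,g)=\frac{\|f^--g^-\|_S+\|f^+-g^+\|_S}{2}.\tag{2}$$

The secant of $h$ through the levels $\alpha$ and $\beta$ takes the value $P_h/(\beta-\alpha)$ at level 0 and $Q_h/(\beta-\alpha)$ at level 1. Thus $\|h\|_S$ averages the mean of these two absolute values against the probability density $8(\beta-\alpha)$.

**Definition 6 (Secant Fuzzy Rescaling Distance).** An attribute has either a range $K=[a,b]$ with $a<b$, or no range, written $K=\emptyset$. For $f,g\in\mathcal F$ put
$$R_K(f,g)=\begin{cases}\max\{b-a,\ N(f,g)\},&K=[a,b],\\[2pt] N(f,g)+\frac12\big(w(f)+w(g)\big),&K=\emptyset.\end{cases}$$
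Let $\delta_K(f,g)=N(f,g)/R_K(f,g)$, with $0/0=0$. For $\mathbf f,\mathbf g\in\mathcal F^n$ define
$$d_{SR}(\mathbf f,\mathbf g)=M\left(\sum_{i=1}^n\omega_i\,\delta_{K_i}(f_i,g_i)^\lambda\right)^{1/\lambda}.\tag{3}$$

When no range is known, the obvious alternative is to rescale each pair of TFNs by its own minimum and maximum:
$$p(f,g)=\frac{T(f,g)}{H(f,g)},\qquad H(f,g)=\max\{f^{(3)},g^{(3)}\}-\min\{f^{(1)},g^{(1)}\},$$
again with $0/0=0$. We shall see that $p$ is not a metric.

**Theorem 1 (Main Theorem).** Statements about $\mathcal B$ and $\mathcal T$ assume that every attribute has a range. The others hold for all $K_1,\dots,K_n$.

a) $d_{SR}=d_{TR}$ on $\mathcal T$. On all of $\mathcal B$, the $i$-th denominator is exactly $b_i-a_i$.

b) $d_{SR}$ is a complete metric on $\mathcal F^n$ with values in $[0,M]$.

c) $d_{SR}$ is unchanged when each attribute, together with its range if it has one, is transformed by $x\mapsto k_ix+c_i$ with $k_i\ne0$.

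d) If $\lambda=1$ or $n=1$, then $d_{SR}$ is an $L^1$-metric on $\mathcal B$, and some $L^1$-metric $d$ satisfies $d_{SR}\le d\le3d_{SR}$ on $\mathcal F^n$.

e) If $\lambda>1$ and $n\ge2$, every continuous $\varphi:[0,M]\to\mathbb R$ for which $\varphi(d_{TR})$ is positive definite on $\mathcal T$ is constant.

f) We have $\rho\le N\le2\rho$ on $\mathcal F$, and no extension of $T$ has better constants. We have $p\le\delta_\emptyset\le2p$ on TFNs, and no metric approximates $p$ within a smaller factor.

Parts a)–c) contain the five propositions of [1]. The theorem is proved in Propositions 1–8.

**Proposition 1 (Secant Estimates).** For every $h\in L^1(0,1)$,
$$\|h\|_1\le\|h\|_S\le2\|h\|_1.\tag{4}$$
If $h$ is affine, then $\|h\|_S=\frac12(|h(0)|+|h(1)|)$. Hence $N$ is a complete metric, $\rho\le N\le2\rho$, and $N=T$ on TFNs.

*Proof.* Substitute $s=1-2\alpha$ and $t=2\beta-1$, so that $4\,d\alpha\,d\beta$ becomes Lebesgue measure on $(0,1)^2$. Write $x(s)=h(\alpha)$ and $y(t)=h(\beta)$. Then $P_h+Q_h=tx+sy$ and $P_h-Q_h=x-y$. Since $|P|+|Q|=\max\{|P+Q|,|P-Q|\}$,
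$$\|h\|_S=\int_0^1\!\!\int_0^1\max\big\{|t\,x(s)+s\,y(t)|,\ |x(s)-y(t)|\big\}\,ds\,dt.\tag{5}$$

The integrand is at most $|x|+|y|$, whose integral is $2\|h\|_1$. It is at least $t|x|+s|y|$: use the first term of the maximum if $xy\ge0$, and the second otherwise. The integral of $t|x|+s|y|$ is $\|h\|_1$. This proves (4). As $P_h$ and $Q_h$ are linear in $h$, $\|\cdot\|_S$ is a norm.

For affine $h$ we have $P_h=(\beta-\alpha)h(0)$ and $Q_h=(\beta-\alpha)h(1)$, and $4\iint(\beta-\alpha)\,d\beta\,d\alpha=\frac12$. The statements about $N$ follow from (2). ■

In particular, for trapezoidal numbers $N$ is the mean of the absolute differences of the four vertices. For general shapes in $[a,b]$, (4) gives only $N\le2(b-a)$. Monotonicity of the cuts removes the factor 2.

**Proposition 2 (Bounded).** If $f,g$ are supported in $[a,b]$, then $N(f,g)\le b-a$. Consequently Theorem 1a) holds.

*Proof.* We first show that $\|1_J\|_S\le1$ for every interval $J\subset[0,1]$. If $J$ lies on one side of $\frac12$, this follows from (4). Otherwise its endpoints are $(1-u)/2$ and $(1+v)/2$ with $u,v\in[0,1]$. The integrand of (5) equals $s+t$ if $s<u$ and $t<v$, equals 1 if exactly one of these inequalities holds, and vanishes otherwise. Therefore
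$$\|1_J\|_S=\tfrac12uv(u+v)+u(1-v)+v(1-u)\le u+v-uv\le1 .$$

Next,
$$f^--g^-=\int_a^b\big(1_{\{f^->z\}}-1_{\{g^->z\}}\big)\,dz .$$
For each $z$, the two sets are final segments of $(0,1]$, so the integrand is $\pm1_J$ for an interval $J$. Linearity of $P_h,Q_h$ and Tonelli's theorem give $\|f^--g^-\|_S\le b-a$. The same argument, with initial segments, applies to $f^+-g^+$.

Thus $R_{[a,b]}(f,g)=b-a$. Since $N=T$ on TFNs, (3) equals $d_{TR}$ on $\mathcal T$. ■

The next argument is a variant of the proof for the Steinhaus transform [8]. The use of 1-Lipschitz functions in denominators is also familiar from distance ratio metrics [11].

**Proposition 3 (Metric).** $d_{SR}$ is a complete metric on $\mathcal F^n$ with values in $[0,M]$.

*Proof.* By Minkowski's inequality, it suffices to show that $\delta_K$ is a complete metric with values in $[0,1]$. Write $\delta_K=N/(N+S)$, where
$$S(f,g)=\max\{b-a-N(f,g),0\}\quad\text{or}\quad S(f,g)=\tfrac12\big(w(f)+w(g)\big)$$
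in the two cases. The function $S$ is symmetric and non-negative. Hence $\delta_K$ is symmetric, lies in $[0,1]$ and vanishes exactly when $f=g$.

*Triangle inequality.* By (1) and $\rho\le N$, $S$ is 1-Lipschitz for $N$ in each variable. Take distinct $f,g,h$, and put $x=N(f,h)$, $y=N(h,g)$ and $\sigma=S(f,g)$. Then $S(f,h)\le\sigma+y$ and $S(h,g)\le\sigma+x$. So
$$\delta_K(f,h)+\delta_K(h,g)\ge\frac{x+y}{x+y+\sigma}\ge\frac{N(f,g)}{N(f,g)+\sigma}=\delta_K(f,g).$$

*Completeness.* The metric $\delta_{[a,b]}=\min\{1,N/(b-a)\}$ is complete because $N$ is. If $\delta_\emptyset(f,g)\le\frac14$, then
$$3N(f,g)\le\tfrac12\big(w(f)+w(g)\big)\le w(f)+N(f,g).$$
So a $\delta_\emptyset$-Cauchy sequence $(f_j)$ is $N$-bounded, and $R_\emptyset(f_j,f_k)$ is bounded. The sequence is therefore $N$-Cauchy, with a limit $f$. Whenever $f_j\ne f$, continuity gives $\delta_\emptyset(f_j,f)=\lim_k\delta_\emptyset(f_j,f_k)$. Hence $\delta_\emptyset(f_j,f)\to0$. ■

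**Proposition 4 (Invariance and Normalization).** Theorem 1c) holds. Moreover, let $f\ne g$, and let $LRE$ map any interval of length $R_K(f,g)$ onto $[0,M]$. Then
$$M\delta_K(f,g)=N\big(LRE(f),LRE(g)\big).$$

*Proof.* Under $x\mapsto kx+c$, the differences $f^--g^-$ and $f^+-g^+$ are multiplied by $k$, and they are interchanged if $k<0$. Thus $N$, $w$ and $b-a$ are all multiplied by $|k|$, and $\delta_K$ is unchanged. Taking $k=M/R_K(f,g)$ gives the second assertion. ■

For an attribute without a range there is no parameter to update, so every change of unit or origin is an isometry of one fixed metric space.

### 3.2 Embeddings and Kernels

The random labels in the next proof combine consistent weighted sampling [12] with the exponential clocks used for the Mondrian kernel [13].

**Proposition 5 (Embedding).** Theorem 1d) holds. In particular, if $\lambda=1$ or $n=1$, then $e^{-t\,d_{SR}}$ is positive definite on $\mathcal B$ for all $t>0$.

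*Proof.* In both cases $d_{SR}=M\sum_i\omega_i\delta_{K_i}$, so it suffices to treat one attribute. By (2), the map
$$f\mapsto(P_{f^-},Q_{f^-},P_{f^+},Q_{f^+})$$
embeds $(\mathcal F,N)$ isometrically in $L^1$ of four copies of $(0,\frac12)\times(\frac12,1)$, each with measure $2\,d\alpha\,d\beta$. Proposition 2 and (F1) give the assertions about $\mathcal B$.

For the global assertion, put $u(f)=b-a$ if $K=[a,b]$, and $u(f)=w(f)$ if $K=\emptyset$. Put $\delta^*(f,f)=0$ and, for $f\ne g$,
$$\delta^*(f,g)=\frac{N(f,g)+|u(f)-u(g)|}{N(f,g)+\max\{u(f),u(g)\}}.$$
If $K=[a,b]$, then $\delta_K\le2\delta^*\le2\delta_K$. If $K=\emptyset$, put $\Delta=|w(f)-w(g)|\le2N$. Then $\delta^*=(N+\Delta)/(R_\emptyset+\Delta/2)$, and $N\le R_\emptyset$ gives $\delta_\emptyset\le\delta^*\le3\delta_\emptyset$. It remains to show that $\delta^*$ is an $L^1$-metric.

Fix a finite set $X\subset\mathcal F$. By (F2), write $N(f,g)=\sum_Ac_A|1_A(f)-1_A(g)|$ on $X$, with $c_A>0$. Take independent exponential variables $\tau_A$ of rates $c_A$, and an independent Poisson process of unit intensity on $(0,\infty)^2$.

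If $u(f)>0$, let $(v_f,t_f)$ be the Poisson point with least second coordinate in the strip $v<u(f)$. Give $f$ the label
$$\big(v_f,\ t_f,\ \{A: f\in A,\ \tau_A<t_f\}\big).$$
If $u(f)=0$, give $f$ a label shared with no other element.

Let $f\ne g$ and $0<u(f)\le u(g)$. The two Poisson points coincide exactly when $v_g<u(f)$. This event has probability $u(f)/u(g)$ and is independent of $t_g$, which is exponential of rate $u(g)$. The labels then agree exactly when $\tau_A\ge t_g$ for all cuts $A$ separating $f$ from $g$. These cuts have total rate $N(f,g)$. So the labels agree with probability
$$\frac{u(f)}{u(g)}\cdot\frac{u(g)}{u(g)+N(f,g)}=1-\delta^*(f,g).$$
If $u(f)=0$, this probability and $1-\delta^*(f,g)$ both vanish.

The indicator of having different labels is half the sum of the cuts of the label classes. Taking expectations and applying (F2) completes the proof. ■

The case $\lambda>1$ is an instance of Schoenberg's problem on norm-dependent kernels [9, 14]. Kalton and Zymonopoulou [15] showed that, for $1<\lambda\le2$, the norm in the next lemma embeds isometrically in no $L^q$ with $q>0$. Koldobsky [16] showed that a finite-dimensional normed space carrying a non-constant continuous positive definite function of its norm must embed in $L^0$. His criterion excludes no three-dimensional space, and it requires positivity on the whole space, whereas $\mathcal T$ is bounded. The lemma treats every continuous function on an arbitrarily small cube.

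**Lemma 1 (Local Rigidity).** Let $\lambda>1$ and $\varepsilon>0$. Equip $C=[0,\varepsilon]^3$ with the distance of the norm
$$\|(x,y,z)\|=\big((|x|+|y|)^\lambda+|z|^\lambda\big)^{1/\lambda}.$$
Let $\psi$ be continuous on $[0,\operatorname{diam}C]$. Suppose that a map $\Phi$ from $C$ into a Hilbert space satisfies $\|\Phi(u)-\Phi(v)\|^2=\psi(\|u-v\|)$. Then $\psi=0$ on $[0,\varepsilon]$.

*Proof.* We have $\psi\ge0$ and $\psi(0)=0$, so $\Phi$ is continuous. Fix $0<\eta\le\varepsilon$ and put $\Psi(x,y)=\int_0^\eta\Phi(x,y,z)\,dz$. Let $q,q'\in[0,\varepsilon]^2$ be at $\ell^1$-distance $t$, and write $r(z)=(t^\lambda+z^\lambda)^{1/\lambda}$. Polarization gives
$$\big\langle\Phi(q,z)-\Phi(q',z),\ \Phi(q,z')-\Phi(q',z')\big\rangle=\psi\big(r(|z-z'|)\big)-\psi(|z-z'|).$$
Integrating over $z$ and $z'$, we obtain
$$\|\Psi(q)-\Psi(q')\|^2=A(t):=2\int_0^\eta(\eta-z)\big[\psi(r(z))-\psi(z)\big]\,dz.\tag{6}$$

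*Subadditivity.* In a Hilbert space, the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides. Apply this to the images under $\Psi$ of $(0,0),(s,0),(s,t),(0,t)$. Both diagonals have $\ell^1$-length $s+t$, so
$$A(s+t)\le A(s)+A(t),\qquad 0\le s,t\le\varepsilon.\tag{7}$$

*Behaviour at zero.* We claim that $A(t)=o(t)$ as $t\downarrow0$. We have $0\le r'\le1$ and $0\le r(z)-z\le t$. Since $\lambda>1$, also $r(z)-z=o(t)$ for each fixed $z>0$. Changing variables and using $\psi(0)=0$,
$$\int_0^\eta(\eta-r)\psi(r)\,r'\,dz=\int_t^{r(\eta)}(\eta-u)\psi(u)\,du=\int_0^\eta(\eta-u)\psi(u)\,du+o(t).$$
Substituting this in (6) gives
$$\tfrac12A(t)=\int_0^\eta\psi(r)(\eta-z)(1-r')\,dz+\int_0^\eta\psi(r)(r-z)\,r'\,dz+o(t).$$
The second integral is $o(t)$ by dominated convergence. For the first, fix $0<\gamma<\eta$ and note that
$$\int_0^\gamma(1-r')\,dz\le t,\qquad\int_\gamma^\eta(1-r')\,dz\le r(\gamma)-\gamma=o(t).$$
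Hence the first integral is at most $\eta t\max_{[0,r(\gamma)]}\psi+o(t)$. It follows that
$$\limsup_{t\downarrow0}A(t)/t\le2\eta\max_{[0,\gamma]}\psi.$$
Letting $\gamma\downarrow0$ proves the claim, since $A\ge0$.

*Conclusion.* For $0<t\le\varepsilon$, (7) gives $0\le A(t)\le kA(t/k)$, which tends to 0 as $k\to\infty$. Thus $A(t)=0$ for every $\eta$. By (6), $A(t)/\eta^2\to\psi(t)$ as $\eta\downarrow0$. Hence $\psi(t)=0$. ■

**Proposition 6 (Absence of Kernels).** Theorem 1e) holds. Hence, for $\lambda>1$ and $n\ge2$, no extension of $d_{TR}$ is an $L^1$-metric or has negative type.

*Proof.* By (F3), there is a map $\Phi$ on $\mathcal T$ with $\|\Phi(\mathbf f)-\Phi(\mathbf g)\|^2=\psi(d_{TR}(\mathbf f,\mathbf g))$, where $\psi=2(\varphi(0)-\varphi)$.

Choose a tuple with $a_i<f_i^{(1)}<f_i^{(2)}<f_i^{(3)}<b_i$ for all $i$, and put $c_i=4(b_i-a_i)/(M\omega_i^{1/\lambda})$. Add $c_1x$ to $f_1^{(1)}$, $c_1y$ to $f_1^{(3)}$ and $c_2z$ to $f_2^{(1)}$. For small $\varepsilon$, this embeds the cube of Lemma 1 isometrically in $\mathcal T$. Hence $\psi=0$ on $[0,\varepsilon]$.

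In vertex coordinates, $\mathcal T$ is convex and $d_{TR}$ comes from a norm. Any two tuples are therefore joined by finitely many steps of length at most $\varepsilon$, so $\Phi$ is constant. Since $d_{TR}$ takes every value in $[0,M]$, $\varphi$ is constant. The last assertion follows from (F1). ■

### 3.3 Optimality of the Constants

**Proposition 7 (Optimal Extension).** If $N'$ agrees with $T$ on TFNs and $c\rho\le N'\le C\rho$, then $c\le1$ and $C\ge2$. The metric $N$ attains both bounds.

*Proof.* The crisp numbers 0 and 1 have $T=\rho=1$. For $f=(0,2,2)$ and $g=(1,1,3)$, both endpoint differences equal $2\alpha-1$, so $T=1$ and $\rho=\frac12$. An affine map places these examples in any prescribed range. Attainment is Proposition 1. ■

**Remark 1.** Suppose that $\int|f^--g^-|\,d\nu^-+\int|f^+-g^+|\,d\nu^+$ agrees with $T$ on TFNs, for some measures $\nu^\pm$ on $[0,1]$. The two pairs above show that $\nu=\nu^-+\nu^+$ has mass 1 and that $\int|2\alpha-1|\,d\nu=1$. So $\nu$ is concentrated on $\{0,1\}$, and the formula cannot distinguish numbers with the same support and core. This is why (2) uses two levels at a time.

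**Proposition 8 (Optimal Rescaling Without a Range).** For distinct TFNs,
$$\delta_\emptyset(f,g)=\frac{2\,T(f,g)}{H(f,g)+|f^{(2)}-g^{(2)}|},\qquad\text{and hence}\quad p\le\delta_\emptyset\le2p.\tag{8}$$
If a metric $d$ on TFNs satisfies $p\le d\le Cp$, then $C\ge2$. If $d$ also has negative type, then $C\ge\frac52$.

*Proof.* For a TFN, $w(f)=\frac12(f^{(3)}-f^{(1)})$. The identities $|x-y|+x+y=2\max\{x,y\}$ and $|x-y|-x-y=-2\min\{x,y\}$ give
$$R_\emptyset=\tfrac12\big(H+|f^{(2)}-g^{(2)}|\big).$$
Since $|f^{(2)}-g^{(2)}|\le H$, (8) follows.

Let $h_t=(0,0,t)$. For a crisp number $0\le j<t$, and for $0<s<t$,
$$p(j,h_t)=\frac{t+2j}{4t},\qquad p(h_s,h_t)=\frac{t-s}{4t}.$$
Distinct crisp numbers have $p=1$. Therefore
$$1\le d(0,1)\le d(0,h_t)+d(h_t,1)\le C\,\frac{2t+2}{4t}.$$
Letting $t\to\infty$ gives $C\ge2$.

If $d$ has negative type, assign the coefficient $+1$ to the crisp numbers $1,\dots,m$ and the coefficient $-1$ to $h_t,h_{t^2},\dots,h_{t^m}$. As $t\to\infty$, the defining inequality yields
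$$m(m-1)\big(1+\tfrac14\big)\le2m^2\cdot\tfrac C4.$$
Letting $m\to\infty$ gives $C\ge\frac52$. ■

Thus neither $\delta_\emptyset$ nor any other metric with the optimal factor 2 is an $L^1$-metric. Some distortion in the second half of Theorem 1d) is therefore unavoidable. This completes the proof of Theorem 1.

**Remark 2.** For two non-degenerate intervals, regarded as fuzzy numbers, $R_\emptyset$ is the length of their convex hull. In this case $\delta_\emptyset$ is the known distance $(1-\mathrm{GIoU})/2$ of [6, 7].

## 4 Numerical Example

Take $n=2$, $\omega_1=\omega_2=0.5$ and $M=100$.

The first attribute has range $[0,1]$. The number $f_1$ has membership $\sqrt x$ on $[0,1]$, and $g_1=(0,1,1)$. They have the same support and core, so a formula based on three vertices cannot separate them.

The second attribute has no range. The numbers $f_2$ and $g_2$ have memberships $e^{-x^2/2}$ and $e^{-(x-2)^2/2}$.

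***Step 1.** First attribute.* The upper endpoints agree, and the lower ones differ by $h(\alpha)=\alpha^2-\alpha$. Here $P_h=-(\beta-\alpha)\alpha\beta$ and $Q_h=-(\beta-\alpha)(1-\alpha)(1-\beta)$. Each contributes $\frac1{12}$ to $\|h\|_S$, so $\delta_{[0,1]}=N=\frac1{12}$.

***Step 2.** Second attribute.* Both endpoint differences are constant, and $N=2$. Both widths equal $\sqrt{2\pi}$, so $\delta_\emptyset=2/(2+\sqrt{2\pi})\approx0.4438$.

***Step 3.** Aggregation.* Formula (3) gives $d_{SR}\approx\mathbf{26.36}$ for $\lambda=1$ and $d_{SR}\approx\mathbf{31.93}$ for $\lambda=2$.

## 5 An Application to Fuzzy Multi-Criteria Decision Making

The case study in [1] ranks five hypothetical cities by their distance from an ideal city, using five equally weighted indicators. By Theorem 1a), $d_{SR}$ equals $d_{TR}$ on those data. Cities described by other shapes can therefore be added without altering the existing scores.

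Table 1 adds two cities that agree with C5 except for their CO2 emissions. This indicator has range $[0,20]$ and ideal value 0. For $M=100$ and $\lambda=1$, the other four indicators contribute 36.60 in total.

**Table 1.** Distances from the ideal city

| City | Emissions | $N$ to the ideal | $d_{TR}$ | $d_{SR}$ |
|---|---|---|---|---|
| **C5** | triangle $(4,5,6)$ | 5 | 41.60 | 41.60 |
| **C6** | cuts $[4+\alpha,\ 6-\alpha^2]$ | 61/12 | undefined | 41.68 |
| **C7** | trapezoid $(4,5,7,8)$ | 6 | undefined | 42.60 |

The emissions of C6 have the same support and core as those of C5. High values are more plausible for C6, and it is ranked behind C5 accordingly.

Cities can also be compared with each other without choosing an upper limit for emissions. The emissions of C1, C4 and C5 are $(14,15,20)$, $(9,10,11)$ and $(4,5,6)$. Formula (8) gives $3/4$ for C1–C4, $5/6$ for C4–C5 and $11/13$ for C1–C5. The Marczewski–Steinhaus distance equals 1 for all three pairs.

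## 6 Conclusion

The distance $d_{SR}$ extends $d_{TR}$ exactly to fuzzy numbers of arbitrary shape, with or without ranges, and keeps all the properties proved in [1]. Both steps of the extension have the optimal distortion 2. Inside the ranges, some non-constant continuous function of the distance is a positive definite kernel if and only if $\lambda=1$ or $n=1$. This settles the choice of $\lambda$ for methods that need such a kernel.

Some limitations remain. For a general shape, evaluating $N$ requires a double integral. For data outside a given range, $\delta_K$ saturates once $N$ reaches the length of the range. Without a range, all distinct crisp numbers are equidistant, as they must be for any affine-invariant metric, so a range should still be supplied when ranking against a crisp ideal. Finally, we do not know whether the constant 3 in Theorem 1d) is optimal.
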